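# STABLE LIMITS OF METHOD OF REGULARIZATION ESTIMATORS WITH DERIVATIVE DATA

Claude

*Autonomous unpublished manuscript*

A function on the $d$-dimensional cube and its derivatives up to order $p\ge1$ are observed, with errors of finite variance, at $n$ independent points having a positive continuous density. A smoothing spline of integer order $m>2p+1+d/2$ is fitted. In Sobolev norms of index below $-d/2$, we find the exact order of its conditional risk for every regularization parameter $\lambda\in[0,1/n]$, and its limit laws when $\lambda=o(n^{-2m/d})$. If $\alpha=d/(2p+1)<2$, the normalized error of the interpolating spline converges to symmetric $\alpha$-stable white noise, even when the errors are Gaussian. In these norms the interpolant is consistent exactly when $d>2p+1$, and has risk of order $n^{-1}$ exactly when $d>4p+2$. The ordinary cubic spline is also covered, and its interpolant converges in law to the true function plus Cauchy white noise.

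*AMS subject classifications.* Primary 62G20; secondary 60F05, 60G52, 41A15.

*Key words and phrases.* Method of regularization, smoothing splines, Hermite interpolation, random design, stable laws.

## 0. Introduction

Let $\Omega=[0,1]^d$, and suppose the data are

$$y_{i\beta}=\partial^\beta\xi(t_i)+\varepsilon_{i\beta},\qquad 1\le i\le n,\quad|\beta|\le p.\tag{0.1}$$

The method of regularization estimator $\xi_{n\lambda}$ minimizes over $x\in W_2^m(\Omega)$

$$\lambda J(x)+n^{-1}\sum_{i,\beta}b_\beta[y_{i\beta}-\partial^\beta x(t_i)]^2,\qquad J(x)=\int_\Omega|\nabla^mx|^2.\tag{0.2}$$

Here $\nabla^m x$ is the array of all $d^m$ derivatives of order $m$, the $b_\beta$ are positive, and $b_0=1$. For $\lambda=0$ we take the interpolant with least $J$.

Cox [3] analyzed such estimators by passing to a continuous problem with Gaussian white noise, which is legitimate if $\lambda$ does not decrease too quickly. He ends by pointing out a discrepancy. With derivative data on an interval, the continuous problem keeps its $n^{-1}$ risk at $\lambda=0$, whereas the discrete estimator then passes through the noisy values and is inconsistent.

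That explanation says nothing about averages $\int g\,\xi_{n0}$. For well-spaced designs these do converge at the parametric rate (Remark 3.4). We therefore ask: *for a random design, what noise does the discrete estimator leave behind as $\lambda$ falls to zero, and how much regularization makes it harmless?*

**ASSUMPTION 0.1.**

(a) The integers $d,p,m$ satisfy either $p\ge1$ and $m>2p+1+d/2$, or $(d,p,m)=(1,0,2)$.

(b) The $t_i$ are independent, with a positive continuous density $f$ on $\Omega$.

(c) The $\varepsilon_{i\beta}$ are independent of each other and of the design, with mean $0$ and variance $\sigma^2/b_\beta\in(0,\infty)$. The $\varepsilon_i=\varepsilon_{i0}$ have a fixed common law.

(d) $\xi\in W_2^m(\Omega)$, and $\lambda=\lambda_n\in[0,1/n]$ is not random.

This is assumed throughout, except in Remarks 3.4 and 4.4. The estimator is then almost surely unique for large $n$. Fix $s>d/2$, let $\|\cdot\|_{-s}$ be the norm of the dual $W_2^{-s}$ of $W_2^s(\Omega)$, and put

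$$\mathcal R_n=E(\|\xi_{n\lambda}-\xi\|_{-s}^2\mid t_1,\dots,t_n).$$

The answer is expressed through

$$a=2p+1,\qquad\alpha=d/a,\qquad\kappa=\lambda n^{2m/d},\qquad\bar\kappa=1\wedge(\kappa\vee n^{-2/\alpha}).$$

Theorem 4.3 shows that $\mathcal R_n$ has, in probability, the exact order

$$v_n=\begin{cases}n^{-1}\bar\kappa^{\alpha/2-1},&\alpha<2,\\ n^{-1}[1+\log(1/\bar\kappa)],&\alpha=2,\\ n^{-1},&\alpha>2.\end{cases}\tag{0.3}$$

Theorem 4.2 gives the limit laws when $\kappa\to0$. In particular, for $\alpha<2$ there is $K_1\in(0,\infty)$ such that, for all $g\in W_2^s$,

$$E\exp\Big\{i\,n^{1-1/\alpha}\int g\,(\xi_{n0}-\xi)\Big\}\to\exp\Big\{-K_1\int|g|^\alpha f^{1-\alpha}\Big\}.\tag{0.4}$$

As $\kappa n^{2/\alpha}$ goes from $0$ to $\infty$, this stable white noise passes through a family of infinitely divisible noises and becomes Gaussian. In the following examples, all statements refer to $W_2^{-s}$.

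**EXAMPLE 0.2 (Cubic splines).** For $(d,p,m)=(1,0,2)$ we have $\alpha=1$. The natural cubic interpolant converges in law, without normalization, to $\xi$ plus a Cauchy white noise whose law does not depend on $f$. The smoothing spline is consistent if and only if $\lambda n^6\to\infty$.

**EXAMPLE 0.3 (Values and slopes).** Take $d=p=1$ and $m\ge4$, a case of Example 0.4 of [3]. Then $n^{-2}\xi_{n0}$ converges to stable noise of index $1/3$. Consistency is equivalent to $\lambda n^{2m+6/5}\to\infty$, and the rate $n^{-1}$ to $\liminf\lambda n^{2m}>0$.

**EXAMPLE 0.4 (Values and gradients).** Take $p=1$, $m>3+d/2$ and $\lambda=0$. The error behaves as follows.

| $d$ | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|
| size | $n^{1/2}$ | $1$ | $n^{-1/4}$ | $n^{-2/5}$ | $(n^{-1}\log n)^{1/2}$ | $n^{-1/2}$ |
| index of limit | $2/3$ | $1$ | $4/3$ | $5/3$ | $2$ | $2$ |

The cause is close pairs of design points. Measure length in units of the typical spacing. Two points at distance $\delta$ carry $2p+2$ data along the line joining them, and their errors force a derivative of order $a$ to have size $\delta^{-a}$. The spline overshoots by this amount until the surrounding points stop it. A given point has a neighbor that close with probability of order $\delta^d$, whence the index $d/a$. The two lobes of the overshoot have opposite signs, so we must also prove that they do not cancel.

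Section 1 bounds the influence of one observation. Section 2 identifies the limiting problem for a close pair and excludes cancellation. Section 3 gives upper bounds for random designs, and Section 4 contains the limit theorems.

Rates for suitably smoothed estimators with derivative data appear in [3], [5] and [4]. Inconsistency of minimum norm interpolants of noisy values, in $L_2$ or stronger norms, is proved in [13], [2], [18] and [8]. The idea that a smoothing operator may restore consistency appears in [17], and the size of kernel quadrature weights is studied in [9]. Joshi, Vardi and Srebro [7] showed that close points produce heavy-tailed spikes in univariate ReLU interpolation. We know of no earlier limit law such as (0.4), or of the thresholds that follow from (0.3). Lemma 1.1 adapts to irregular designs the energy decay method of [10] and [6]. The use of close pairs and of local Poisson limits follows [15] and [12].

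## 1. The influence of one observation

Put $N=n^{1/d}$, $D=N\Omega$, $Z_i=Nt_i$, $u(z)=x(z/N)$ and $\mathcal E(u)=\int_D|\nabla^mu|^2$. Multiplying (0.2) by $n/\kappa$ gives

$$\mathcal E(u)+\kappa^{-1}\sum_{i,\beta}b_\beta[y_{i\beta}-N^{|\beta|}\partial^\beta u(Z_i)]^2.\tag{1.1}$$

When $\kappa=0$, the sum is read as a constraint. Let $\ell_{i\beta}$ be the minimizer when $y_{i\beta}=1$ and all other data vanish. The *jet* of a function at a point is its list of derivatives of order at most $p$.

In Sections 1 and 2, $0\le\kappa\le1$ and $\mathcal Z$ is a locally finite subset of a cube $D$. For $\kappa=0$ we also allow $D=\mathbb R^d$. Let $\mathcal A(u)$ be (1.1) with design $\mathcal Z$ and zero data, and let $\mathcal A_S(u)$ be the contribution of the set $S$. Put

$$\mathcal B_S(u)=\int_{S\cap D}|\nabla^mu|^2+\sum_{z\in\mathcal Z\cap S}u(z)^2\le\mathcal A_S(u).$$

Quadratic forms and their bilinear forms share a symbol. Constants $C$ never depend on $n$, $\kappa$ or the configuration.

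We use a standard sampling inequality (compare [16]). There is $K_0$ such that, if $h\ge1$, $Q\subset D$ is a cube of side $K_0h$, and every point of $Q$ is within $h$ of $\mathcal Z$, then

$$\sup_Qu^2+\|u\|_{W_2^m(Q)}^2\le Ch^{2m}\mathcal B_Q(u).\tag{1.2}$$

Indeed, after scaling $Q$ to the unit cube, $\mathcal Z$ contains a small perturbation of a fixed interior unisolvent set for polynomials of degree less than $m$. The Poincaré and Sobolev inequalities then give (1.2).

Let $h(r)=r^{1/(4m)}$, and let $R_*$ be a sufficiently large constant. Define $R(z_0,\mathcal Z)$ as the least integer $R\ge R_*$ such that, for all $r\ge R$ and $z\in D\cap B(z_0,4r)$,

$$\operatorname{dist}(z,\mathcal Z)\le h(r),\qquad\#(\mathcal Z\cap B(z,2))\le h(r).\tag{1.3}$$

**LEMMA 1.1.** *Let $R=R(z_0,\mathcal Z)$ be finite and at most the side of $D$. Suppose $\mathcal A(u)<\infty$, and $\mathcal A(u,\phi)=0$ whenever $\mathcal A(\phi)<\infty$ and $\phi$ vanishes on $B(z_0,2)$. Then, for a constant $C_1$,*

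$$\int_D(1+|z-z_0|)\,|u(z)|\,dz\le H(z_0,\mathcal Z)\,\mathcal A(u)^{1/2},\qquad H=R^{C_1}.$$

*For $\kappa=0$, the counting condition in (1.3) may be omitted.*

**PROOF.** Take $z_0=0$, $R\le r\le\operatorname{diam}D$ and $h=h(r)$. Let $0\le\eta_0\le1$ vanish on $B(0,r)$, equal $1$ off $B(0,2r)$, and have derivatives of orders $1,\dots,m$ bounded by $C/r$.

We first make this cutoff constant near the design points. Link points of $\mathcal Z\cap B(0,3r)$ whose distance is at most $1/h$. By (1.3), each resulting cluster $c$ has at most $h$ points and diameter at most $1$. Choose $z_c\in c$, and choose $0\le\chi_c\le1$ equal to $1$ near $c$, supported within $1/(3h)$ of $c$, with $|\nabla^k\chi_c|\le Ch^k$. These supports are disjoint. The function

$$\eta=\eta_0+\sum_c\chi_c\,[\eta_0(z_c)-\eta_0]$$

takes values in $[0,1]$ and is constant near each point of $\mathcal Z$. It vanishes on $B(0,r-2)$ and equals $1$ off $B(0,2r+2)$. Its derivatives of orders $1,\dots,m$ are bounded by $Ch^m/r$. For $\kappa=0$ we can simply use $\eta=\eta_0$, since multiplication preserves zero jets.

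Write $\Phi(r)=\mathcal A_{\{|z|>r\}}(u)$. In the identity $\mathcal A(u,\eta u)=0$, each point term is the corresponding term of $\mathcal A(u)$ times a value of $\eta$. Leibniz's rule therefore gives

$$\Phi(3r)\le Ch^mr^{-1}\|\nabla^mu\|_{L_2(S)}\|u\|_{W_2^m(S)},\qquad S=D\cap\{r-2\le|z|\le2r+2\}.$$

Since $R_*$ is large, $S$ can be covered with bounded overlap by cubes of side $K_0h$ lying in $D\cap\{r/2<|z|<4r\}$. By (1.2),

$$\Phi(3r)\le Ch^{2m}r^{-1}\Phi(r/2)=Cr^{-1/2}\Phi(r/2)\le6^{-d-5}\Phi(r/2).$$

This is trivial for $r>\operatorname{diam}D$. Iteration yields $\Phi(r)\le C(R/r)^{d+5}\mathcal A(u)$ for $r\ge R$.

By (1.2) and Cauchy–Schwarz, the shell $r<|z|\le2r$ contributes at most $Cr^{d/2+5/4}\Phi(r/2)^{1/2}$ to the integral. Sum over $r=2R,4R,\dots$, and apply (1.2) directly on $B(0,2R)$. □

Let $\nu=p+1$ if $p\ge1$, and $\nu=1/2$ for the cubic spline. In both cases $\nu<a$, which is what makes pairs dominate larger clusters. For a large constant $C_0$, put

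$$\Gamma(z_0,\mathcal Z)=C_0\prod_{z\in\mathcal Z,\ |z-z_0|<1}\big(C_0|z-z_0|^{-\nu}\big).$$

Let $r_i$ be the smaller of $1$ and the distance from $Z_i$ to its nearest neighbor. Let $\mathcal Z^i$ be the design with $Z_i$ deleted, and with that neighbor also deleted if $r_i<1$. Put

$$H_i=H(Z_i,\mathcal Z^i),\qquad\Gamma_i=\Gamma(Z_i,\mathcal Z^i),\qquad G_i=\Gamma_ir_i^{-a}.$$

**LEMMA 1.2.** *The value of (1.1) at $\ell_{i\beta}$ is at most $N^{-2|\beta|}G_i^2\wedge(b_\beta/\kappa)$. If $R(Z_i,\mathcal Z^i)\le N$, then*

$$\|\ell_{i\beta}\|_{L_1}\le H_i\big[N^{-|\beta|}G_i\wedge(b_\beta/\kappa)^{1/2}\big].\tag{1.4}$$

**PROOF.** The competitor $u=0$ gives $b_\beta/\kappa$. For the other bound take $Z_i=0$, and list the other design points in the open unit ball as $w_1,\dots,w_k$ in order of distance. Let $\chi$ be smooth, equal to $1$ near $0$, and supported in that ball. Put

$$\Pi(z)=\prod_{l\le k}(1-z\cdot w_l/|w_l|^2)^{p+1},$$

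and let $P$ be the Taylor polynomial of degree $p$ of $z^\beta/(\beta!\,\Pi)$ at $0$. Then $N^{-|\beta|}\chi P\Pi$ interpolates the data.

The coefficients of $P$ are at most $C(k+1)^pr_i^{-p}$. The $C^m$ norm of $\Pi$ on the ball is at most $C^{k+1}\prod|w_l|^{-p-1}$. This proves the bound for $p\ge1$, and whenever $k=0$.

For the cubic spline with $k\ge1$, use $(1-z/w_1)\chi(z/r)$, where $r=|w_2|$, or $r=1$ if $k=1$. Its energy is at most $Cr_i^{-2}r^{-1}$.

Finally, $\ell_{i\beta}$ satisfies the hypothesis of Lemma 1.1 for $\mathcal Z^i$, and $\mathcal A(\ell_{i\beta})$ is at most the value of (1.1). □

## 2. The limiting problem for a close pair

Fix a unit vector $\omega$, and use orthonormal coordinates $z=(z_1,z')$ with $z_1=z\cdot\omega$. For $|\gamma|\le p$, consider the list $(0,\dots,0,\delta,\dots,\delta)$ in which each node occurs $p-|\gamma|+1$ times. For $0\le j\le2(p-|\gamma|)+1$, let $\mu^\delta_{j\gamma}(u)$ be the divided difference of $z_1\mapsto\partial_{z'}^\gamma u(z_1,0)$ at the first $j+1$ nodes. Let $\mu^\delta(u)$ be the vector of these numbers.

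For $\delta>0$, prescribing $\mu^\delta(u)$ is equivalent to prescribing the jets at $0$ and $\delta\omega$. Since $j+|\gamma|\le a<m-d/2$, the Sobolev imbedding shows that

$$\mu^\delta_{j\gamma}\to\mu^0_{j\gamma},\qquad\mu^0_{j\gamma}(u)=\partial_1^j\partial_{z'}^\gamma u(0)/j!,$$

in the dual norm of $W_2^m(B(0,1))$ as $\delta\to0$.

Let $e$ be the vector with entry $(-1)^p\binom{2p}{p}$ at $(j,\gamma)=(a,0)$ and zeros elsewhere. A derivative of order $k$ enters a divided difference of order $j$ with coefficient proportional to $\delta^{k-j}$. Hence

$$\mu^\delta(u)=\delta^{-a}[u(\delta\omega)-u(0)]\,e+O(\delta^{1-a})\times(\text{size of the two jets of }u).\tag{2.1}$$

Now let $\mathcal Z\subset\mathbb R^d\setminus\{0\}$ have $R(0,\mathcal Z)<\infty$. Let $\mathcal H_{\mathcal Z}$ be the space of functions on $\mathbb R^d$ with finite energy $\mathcal E$ and zero jets on $\mathcal Z$. By (1.2), it is a Hilbert space under $\mathcal E$, continuously imbedded in $W^m_{2,\mathrm{loc}}$. Also by (1.2), the cutoffs $(1-\eta_0)u$ converge to $u$ in this space as $r\to\infty$.

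Let $L=L_{\mathcal Z}$ be the element of least energy with $\mu^0(L)=e$. Let $L^0$ be the element of least energy having the same jet at $0$ as the constant $1$. Put

$$A=\int L,\qquad M=\mathcal E(L)>0,\qquad A^0=\int L^0.$$

The integrals converge by Lemma 1.1. Compare $L$ with a multiple of $z_1^a\chi\Pi$, where $\Pi$ is formed from the points of $\mathcal Z$ in the unit ball. For the cubic spline, compare with $z\chi(z/r)$, where $r=1\wedge\operatorname{dist}(0,\mathcal Z)$. Together with Lemma 1.1, this gives

$$M^{1/2}\le\Gamma(0,\mathcal Z),\qquad|A|\le H(0,\mathcal Z)M^{1/2}.\tag{2.2}$$

**LEMMA 2.1.** *Let $\mathcal Z_n$ be finite subsets of cubes $D_n$, with $R(0,\mathcal Z_n)$ bounded. Suppose every ball eventually lies in $D_n$ and meets $\mathcal Z_n$ and $\mathcal Z$ in the same set.*

*(a) Use the design $\mathcal Z_n\cup\{0,\delta\omega\}$, where $\delta\to0$ and $\kappa\delta^{-2a}\to\tau<\infty$. Let $\ell^-$ and $\ell^+$ be the fits to a unit value at $0$ and at $\delta\omega$, respectively. Then*

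$$\delta^a\ell^\pm\to\pm L/(1+2\tau M)\quad\text{in }L_1.$$

*(b) For the design $\mathcal Z_n\cup\{0\}$ and $\kappa\to0$, the fit to a unit value at $0$ converges to $L^0$ in $L_1$.*

**PROOF.** (a) Put $u_n=\delta^a\ell^+$. By Lemmas 1.1 and 1.2, $\mathcal E(u_n)$ and $\int(1+|z|)|u_n|$ are bounded, and every residual of $u_n$ is $O(\kappa^{1/2})=O(\delta^a)$. In particular, the jets of $u_n$ at the pair are $O(\delta^a)$.

Along a subsequence, $u_n\to u\in\mathcal H_{\mathcal Z}$ weakly in $W^m_{2,\mathrm{loc}}$ and strongly in $L_1$, and

$$\theta_n=\delta^{-a}[u_n(\delta\omega)-u_n(0)]\to\theta.$$

By (2.1), $\mu^0(u)=\theta e$.

Let $\phi\in\mathcal H_{\mathcal Z}$ have compact support and $\mu^0(\phi)=ce$. Add to it a combination of the monomials $z_1^jz'^\gamma$, times a fixed cutoff equal to $1$ near $0$ and supported away from $\mathcal Z$. Choose the combination so that the resulting $\phi_n$ satisfies

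$$\phi_n(\delta\omega)=-\phi_n(0)=c\delta^a/2$$

and has zero derivatives of orders $1,\dots,p$ at the pair. The matrix of $\mu^\delta$ on these monomials tends to an invertible diagonal matrix. By (2.1), the required value of $\mu^\delta(\phi_n)$ tends to $ce$. Thus the choice is possible, and $\phi_n\to\phi$ in $W_2^m$.

For $c=0$, the normal equations give $\mathcal E(u_n,\phi_n)=0$, so $\mathcal E(u,\phi)=0$. By density, $u=\theta L$.

For $c=1$, they give

$$2\kappa\delta^{-2a}\mathcal E(u_n,\phi_n)=1-\theta_n,$$

which also holds trivially when $\kappa=0$. Since $\mathcal E(L,\phi)=M$, we get $2\tau\theta M=1-\theta$. This identifies every subsequential limit. For $\ell^-$, replace $1-\theta_n$ by $-1-\theta_n$.

(b) The same compactness applies. Every limit has the jet of $1$ at the origin and is orthogonal to each compactly supported $\phi\in\mathcal H_{\mathcal Z}$ with zero jet there. Hence it is $L^0$. □

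From now on $A$, $M$ and $A^0$ refer to a Poisson process $\mathcal Z$ of unit intensity, for which $R<\infty$ almost surely by Lemma 3.1 below. By rotation invariance, their law does not depend on $\omega$. By scaling, at intensity $f(t)$ they become

$$A_t=f(t)^{-1-1/\alpha}A,\qquad M_t=f(t)^{2(m-a)/d-1}M,\qquad A_t^0=A^0/f(t).\tag{2.3}$$

If $\mathcal Z$ is symmetric under $z_1\mapsto-z_1$, then $L$ is odd in $z_1$ and $A=0$. We now show that this cancellation does not hold almost surely.

**PROPOSITION 2.2.** $P(A\ne0)>0$.

**PROOF.** Suppose $A=0$ almost surely. Let $O\ni0$ be a bounded open set whose complement is the closure of its interior. Let $\mathcal H_O$ consist of the functions in $W_2^m(\mathbb R^d)$ that vanish off $O$, and let $L_O$ be its element of least energy with $\mu^0=e$. We first show that

$$\int L_O=0.\tag{2.4}$$

Add to $\mathcal Z$ the first $k$ of a sequence of independent points whose density is positive exactly on the interior of $O^c$. Call the result $\mathcal Z_k$. By the Mecke formula, its law is absolutely continuous with respect to that of $\mathcal Z$. So $\int L_{\mathcal Z_k}=0$ for all $k$, almost surely.

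On the event $\mathcal Z\cap O=\emptyset$, which has positive probability, the spaces $\mathcal H_{\mathcal Z_k}$ almost surely decrease to $\mathcal H_O$. Therefore $L_{\mathcal Z_k}\to L_O$ in $\mathcal H_{\mathcal Z}$. Lemma 1.1 without the counting condition applies uniformly in $k$, so the convergence also holds in $L_1$. This proves (2.4).

Define

$$I_O(\theta,c)=\min\Big\{\mathcal E(u)-2c\int u:\ u\in\mathcal H_O,\ \mu^0(u)=\theta e\Big\}.$$

Let $F_O\ne0$ be the minimizer for $(\theta,c)=(0,1)$. In general the minimizer is $u=\theta L_O+cF_O$, and (2.4) gives

$$I_O(\theta,c)=\theta^2\mathcal E(L_O)-c^2\mathcal E(F_O)=I_O(\theta,-c).\tag{2.5}$$

For a smaller set $O'$ of the same kind, expanding the quadratic about $u$ gives

$$I_{O'}-I_O=\min\{\mathcal E(w):\ w\in\mathcal H_O,\ \mu^0(w)=0,\ w=u\text{ on }O\setminus O'\}.\tag{2.6}$$

Let $O$ now be the unit ball. Away from $0$ we have $(-\Delta)^mL_O=0$ and $(-\Delta)^mF_O=1$, with zero Dirichlet data. Solutions of a strongly elliptic Dirichlet problem with analytic coefficients, data and boundary are analytic up to the boundary [11]. On the sphere all derivatives of order below $m$ vanish, so $|\nabla^mu|=|\partial_r^mu|$ there.

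Neither $\partial_r^mL_O$ nor $\partial_r^mF_O$ vanishes identically on the sphere. If one did, take $O'=(1-\epsilon)O$, and take for $w$ that function cut off to a boundary layer of width $2\epsilon$. Then (2.6) would be $O(\epsilon^3)$. This contradicts the scaling relations

$$I_{rO}(1,0)=r^{2a+d-2m}I_O(1,0),\qquad I_{rO}(0,1)=r^{2m+d}I_O(0,1),$$

in which both exponents and both values are nonzero.

Hence there is a point $z_0$ on the sphere where both radial derivatives are nonzero. For $d\ge2$ this follows from analyticity. For $d=1$ it holds because $L_O$ is odd and $F_O$ is even.

Choose $c$ with $\partial_r^m(L_O+cF_O)(z_0)=0$, and let $O'=O\setminus\overline{B(z_0,\epsilon)}$. For the parameters $(1,c)$, cutting $u$ off to $B(z_0,2\epsilon)$ shows that (2.6) is $O(\epsilon^{d+2})$. For $(1,-c)$ we have $\nabla^mu(z_0)\ne0$, so (2.6) is at least

$$\int_{O\setminus O'}|\nabla^mu|^2\ge C^{-1}\epsilon^d.$$

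By (2.5) the two quantities are equal, which is impossible for small $\epsilon$. □

## 3. Upper bounds for random designs

Let $\mathcal G_n$ be the event that every $z\in D$ has at least three design points within distance $h(N/2)$, and at most $h(N/2)$ within distance $2$. For large $n$, on $\mathcal G_n$ all radii $R$ are at most $N$, even after two points are deleted.

**LEMMA 3.1.** *Let $\mathcal Z$ consist of $n-j$ independent points distributed as $Z_1$, with $j$ fixed, or let it be a homogeneous Poisson process. For every $k$ and every $0\le q<d/\nu$, the quantity $E[H(z,\mathcal Z)^k\Gamma(z,\mathcal Z)^q]$ is bounded uniformly in $z$ and large $n$. The moments of $R$ remain bounded if a fixed number of arbitrary points is added. Moreover $P(\mathcal G_n)\to1$, and*

$$E[H_1^k;\,G_1>x]\le C_kx^{-\alpha},\qquad x>0.\tag{3.1}$$

**PROOF.** A lattice covering and binomial or Poisson tail bounds show that (1.3) fails for some $r\in[l,l+1)$ with probability at most $Cl^d\exp(-h(l)/C)$. Finitely many extra points only change $C$. So $R$ has bounded moments of all orders. The same estimate gives $P(\mathcal G_n)\to1$.

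The density of $Z_1$ is at most $C/n$, so in both cases

$$E\Gamma^q\le C\exp\Big(C\int_{|z|<1}|z|^{-q\nu}dz\Big)<\infty.$$

Hölder's inequality gives the mixed moments.

Next, sum over the possible nearest neighbors of $Z_1$. For nonnegative $\psi$ this gives

$$E[\psi(H_1,\Gamma_1,r_1);\,r_1<1]\le C\sup_zE\int_0^1\psi(H,\Gamma,r)\,r^{d-1}dr,\tag{3.2}$$

where $H$ and $\Gamma$ are computed at $z$ from $n-2$ independent points. The part of (3.1) with $r_1<1$ is thus at most $Cx^{-\alpha}\sup_zE[H^k\Gamma^\alpha]$, and $\alpha<d/\nu$. If $r_1=1$, then $G_1=C_0$, and the bound is immediate. □

**LEMMA 3.2.** *There are random functions $\rho_n>0$, with $E\int_\Omega\rho_n\le C$, such that on $\mathcal G_n$, for all $x\in W_2^m$,*

$$\int_\Omega x^2/\rho_n\le n^{-1}\sum_ix(t_i)^2+N^{-2m}J(x).$$

**PROOF.** Write $R(z)$ for the radius of the full design. By (1.2),

$$u(z)^2\le CR(z)\,\mathcal B_{B(z,R(z))}(u).$$

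Multiply by $R(z)^{-d-2}$ and integrate, using

$$R(z)^{-d-1}1\{|z-z_0|\le R(z)\}\le(1\vee|z-z_0|)^{-d-1}.$$

This gives $\int R^{-d-2}u^2\le C\mathcal B_D(u)$. Take $\rho_n(t)=CR(Nt)^{d+2}$. □

**PROPOSITION 3.3.** *We have $\mathcal R_n=O_P(v_n)$. If $\kappa\le1$, the bias and the errors in the derivative data contribute $o_P(v_n)$.*

**PROOF.** Let $x$ be the conditional bias. Using $\xi$ as a competitor for noiseless data gives $n^{-1}\sum x(t_i)^2\le\lambda J(\xi)$ and $J(x)\le4J(\xi)$. Since $\|x\|_{-s}\le C\|x\|_{L_1}$, Lemma 3.2 yields

$$\|x\|_{-s}^2=O_P(\lambda+N^{-2m}).$$

This is $O_P(n^{-1})$, and it is $o_P(n^{-1})$ if $\kappa\le1$.

Suppose $\kappa\ge1$, and put $U_n(x)=n^{-1}\sum b_\beta[\partial^\beta x(t_i)]^2$. Let $x_g$ represent the functional $x\mapsto\int gx$ in the inner product $U_n+\lambda J$. The conditional variance of $\int g\,\xi_{n\lambda}$ is $\sigma^2n^{-1}U_n(x_g)$. On $\mathcal G_n$,

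$$U_n(x_g)\le\sup_x\frac{(\int gx)^2}{U_n(x)+\lambda J(x)}\le\int g^2\rho_n.$$

Sum over an orthonormal basis $\{g_k\}$ of $W_2^s$, for which $\sum g_k(t)^2\le C$. The variance part of $\mathcal R_n$ is then $O_P(n^{-1})$.

Suppose $\kappa\le1$. The variance part is at most $Cn^{-2}\sum_{i,\beta}\|\ell_{i\beta}\|_{L_1}^2$. By (3.1), $\max_iG_i=O_P(n^{1/\alpha})$. So (1.4) gives, uniformly in $i$ and $\beta$,

$$\|\ell_{i\beta}\|_{L_1}\le O_P(1)\,H_i\,(N^{-|\beta|}G_i\wedge\bar\kappa^{-1/2}).\tag{3.3}$$

Let $\varphi(y)$ be $y^{2-\alpha}$, $1+2\log y$ or $1$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Integrating (3.1) gives $E[H_1^2(G_1\wedge y)^2]\le C\varphi(y)$ for $y\ge1$. Since $v_n=n^{-1}\varphi(\bar\kappa^{-1/2})$, the terms with $\beta=0$ contribute $O_P(v_n)$. The others contribute $O_P(N^{-2}\varphi(N)v_n)=o_P(v_n)$. □

**REMARK 3.4.** Suppose instead that the design is deterministic, with separation and fill distance both of order $n^{-1/d}$. Then $H_i$, $G_i$ and $\rho_n$ are bounded, and the same proof gives $\mathcal R_n=O(n^{-1})$ for all $\lambda\in[0,1/n]$. Interpolation by itself therefore does not spoil the rate in these norms.

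## 4. Limit laws

Fix $g\in W_2^s$, and put

$$W_i=\int_Dg(z/N)\,\ell_{i0}(z)\,dz.$$

The errors in the values contribute $n^{-1}\sum W_i\varepsilon_i$ to $\int g\,(\xi_{n\lambda}-\xi)$.

**LEMMA 4.1.** *Fix distinct interior points $\bar t_1,\dots,\bar t_k$ of $\Omega$ and unit vectors $\omega_l$. Let $\delta_l\to0$ with $\kappa\delta_l^{-2a}\to\tau_l<\infty$. Condition on $Z_{2l-1}=N\bar t_l$ and $Z_{2l}=N\bar t_l+\delta_l\omega_l$ for $l\le k$. Then each pair consists of mutual nearest neighbors with probability tending to $1$. Moreover, jointly in $l$,*

$$\delta_l^a(W_{2l-1},W_{2l})\Rightarrow(-\zeta_l,\zeta_l),$$

*where the $\zeta_l$ are independent and distributed as $g(\bar t_l)A_{\bar t_l}/(1+2\tau_lM_{\bar t_l})$.*

*If $\kappa\to0$ and we condition instead on $Z_l=N\bar t_l$ for $l\le k$, then the $W_l$ converge jointly to independent variables distributed as $g(\bar t_l)A^0_{\bar t_l}$.*

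**PROOF.** Seen from $N\bar t_1,\dots,N\bar t_k$, the remaining points converge in total variation on bounded sets to independent Poisson processes of intensities $f(\bar t_l)$. We may therefore couple them with fixed Poisson processes so that, with probability tending to $1$, they agree on balls whose radii tend to infinity.

The radii $R$ are tight by Lemma 3.1. Lemma 2.1 holds for every admissible sequence $\mathcal Z_n$. Its convergence is therefore uniform over configurations that agree with a given $\mathcal Z$ on those balls and obey a given bound on $R$. The conclusions follow, since $g$ is bounded and continuous. □

Let $V_d$ be the volume of the unit ball. Let $\varepsilon,\varepsilon'$ be independent copies of $\varepsilon_1$, independent of $(A,M)$. *Gaussian white noise of intensity* $k(t)$ means a random element $\Xi$ with $\langle g,\Xi\rangle\sim N(0,\int g^2k)$.

**THEOREM 4.2.** *Let Assumption 0.1 hold, let $s>d/2$, and suppose $\kappa\to0$. The following limits hold in distribution in $W_2^{-s}$, with $K_1,\dots,K_4\in(0,\infty)$.*

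*(i) If $\alpha<2$ and $\kappa n^{2/\alpha}\to\tau<\infty$, then $n^{1-1/\alpha}(\xi_{n\lambda}-\xi)\Rightarrow\Xi_\tau$, where*

$$-\log Ee^{i\langle g,\Xi_\tau\rangle}=\frac12\int_\Omega\int_{\mathbb R^d}E\Big[1-\cos\frac{g(t)A_t|v|^a(\varepsilon-\varepsilon')}{|v|^{2a}+2\tau M_t}\Big]dv\,f(t)^2dt.\tag{4.1}$$

*For $\tau=0$ this equals $K_1\int|g|^\alpha f^{1-\alpha}$, with*

$$K_1=\tfrac12\alpha V_d\,E|A|^\alpha\,E|\varepsilon-\varepsilon'|^\alpha\int_0^\infty(1-\cos w)\,w^{-1-\alpha}dw.$$

*(ii) If $\alpha<2$ and $\kappa n^{2/\alpha}\to\infty$, then $v_n^{-1/2}(\xi_{n\lambda}-\xi)$ converges to Gaussian white noise of intensity $K_2f^{-1-(2m/d-1)(1-\alpha/2)}$, with*

$$K_2=\sigma^2E[A^2(2M)^{\alpha/2-1}]\int_{\mathbb R^d}|v|^{2a}(1+|v|^{2a})^{-2}dv.$$

*(iii) If $\alpha=2$, then $v_n^{-1/2}(\xi_{n\lambda}-\xi)$ converges to Gaussian white noise of intensity $K_3/f$, with $K_3=\sigma^2V_dEA^2$.*

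*(iv) If $\alpha>2$, then $n^{1/2}(\xi_{n\lambda}-\xi)$ converges to Gaussian white noise of intensity $K_4/f$, with $K_4=\sigma^2E(A^0)^2\ge\sigma^2$.*

**PROOF.** The constants $K_1,K_2,K_3$ are finite by (2.2) and Lemma 3.1, and positive by Proposition 2.2. Applying Proposition 3.3 with an index in $(d/2,s)$ gives tightness, by compact imbedding. By the same proposition, it remains to find, for each $g$ with $|g|\le1$, the limit of

$$S_n=c_n^{-1}\sum_iW_i\varepsilon_i.$$

Here $c_n=n^{1/\alpha}$ in (i), and $c_n=nv_n^{1/2}$ otherwise. The proof of Proposition 3.3 also shows that $\sum W_i^2=O_P(c_n^2)$.

*Reduction to close pairs in (i)–(iii).* Put $\delta_n=1/N$ in (i), and $\delta_n=\bar\kappa^{1/(2a)}$ in (ii) and (iii). Put $\Lambda=\log(1/\delta_n)$. For $K>1$, let

$$I_n=[\delta_n/K,\,K\delta_n]\ \text{ in (i) and (ii)},\qquad I_n=[\Lambda\delta_n,\,1/\Lambda]\ \text{ in (iii)}.$$

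Write $[x]_K$ for $x$ clipped to $[-K,K]$. Let $\varepsilon_i^K$ be $\varepsilon_i1\{|\varepsilon_i|\le K\}$ minus its mean. If $Z_i,Z_j$ are mutual nearest neighbors at a distance $\delta\in I_n$, put

$$Y_{ij}=c_n^{-1}\delta^{-a}\big([\delta^aW_i]_K\,\varepsilon_i^K+[\delta^aW_j]_K\,\varepsilon_j^K\big).$$

Otherwise put $Y_{ij}=0$. Let $S_n^K=\sum_{i<j}Y_{ij}$. We claim that

$$\lim_{K\to\infty}\limsup_nP(|S_n-S_n^K|>\epsilon)=0\quad\text{for all }\epsilon>0.\tag{4.2}$$

Call $i$ *bad* if $r_i\notin I_n$ or $H_i\Gamma_i>K$. For large $n$, an index that is not bad belongs to a mutual pair. Otherwise a third point would lie within $2r_i$ of $Z_i$, giving $\Gamma_i\ge(2r_i)^{-\nu}>K$. On $\mathcal G_n$, the weight of such an index is not clipped, by (1.4). Thus the conditional second moment of $S_n-S_n^K$ is at most

$$2c_n^{-2}\Big[\sigma^2\sum_{i\text{ bad}}W_i^2+E(\varepsilon_1-\varepsilon_1^K)^2\sum_iW_i^2\Big].$$

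The second term is negligible as $K\to\infty$. For the first, (3.3) gives $W_i^2\le O_P(1)T_i$ uniformly in $i$, where $T_i=H_i^2(G_i\wedge\delta_n^{-a})^2$. It suffices to estimate $nc_n^{-2}E[T_1;\,1\text{ bad}]$. The event $r_1=1$ contributes $O(n/c_n^2)=o(1)$, and on its complement we use (3.2).

In (i) and (ii), $c_n^2=n\delta_n^{d-2a}$. Rescaling $r$ by $\delta_n$ gives the bound

$$C\sup_zE\Big[H^2\int_0^\infty(\Gamma r^{-a}\wedge1)^2\,1\{r\notin[K^{-1},K]\text{ or }H\Gamma>K\}\,r^{d-1}dr\Big].$$

Choose $q$ with $\alpha<q<2\wedge(d/\nu)$. Without the indicator, the integral equals $C\Gamma^\alpha$. Also $(x\wedge1)^2\le x^q$. By Lemma 3.1, the bound is therefore at most $C(K^{-d}+K^{d-aq}+K^{\alpha-q})$.

In (iii), $d=2a$ and $c_n^2\sim nd\Lambda$. The integral of $(r\vee\delta_n)^{-d}r^{d-1}$ is $O(\log\Lambda)$ over $(0,1)\setminus I_n$ and at most $\Lambda$ over $I_n$. The bound is thus

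$$o(1)+C\sup_zE[H^2\Gamma^2;\,H\Gamma>K].$$

The last term tends to $0$ as $K\to\infty$, uniformly in $n$, because $d/\nu>2$. This proves (4.2).

*Moments of $S_n^K$.* Distinct mutual pairs are almost surely disjoint. Hence, for a positive integer $q$,

$$E(S_n^K)^q=\sum_\pi\frac{n!}{2^k(n-2k)!}\,E\prod_{l=1}^kY_{2l-1,2l}^{q_l}.\tag{4.3}$$

The sum is over partitions $\pi$ of $\{1,\dots,q\}$, with block sizes $q_1,\dots,q_k$. Terms with some $q_l=1$ vanish, since the errors are centered.

In the other terms, condition on the $k$ pairs. The density of $(t_{2l-1},Z_{2l}-Z_{2l-1})$ at $(t,w)$ is $n^{-1}f(t)f(t+w/N)$, where $f=0$ off $\Omega$.

In (i) and (ii), substitute $w=\delta_nv$, so that $K^{-1}\le|v|\le K$. Each block then contributes the factor $(n\delta_n^d)^{1-q_l/2}$, and what remains of the integrand is bounded.

In (i), $n\delta_n^d=1$. By Lemma 4.1 and bounded convergence, the term for $\pi$ tends to $\prod_l\varkappa_{q_l}$, where

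$$\varkappa_q=\frac12\int_\Omega\int_{K^{-1}\le|v|\le K}E\Big(|v|^{-a}\Big[\frac{g(t)A_t}{1+2\tau|v|^{-2a}M_t}\Big]_K(\varepsilon^K-\varepsilon'^K)\Big)^qdv\,f(t)^2dt.$$

In (ii), $n\delta_n^d\to\infty$. The same conclusion holds with $\varkappa_2$ given by this formula at $\tau=1$, and with all other $\varkappa_q$ equal to $0$.

In (iii), $|Y_{ij}|\le C_K(n\delta_n^d\Lambda)^{-1/2}\to0$. Substitute $w=\delta_n^y\omega$ with $0<y<1$. Then $dw=dV_d\Lambda|w|^d\,dy\,d\omega$, where $d\omega$ is the uniform probability measure on the sphere. Also $\kappa|w|^{-2a}\to0$ for each $y$. Bounded convergence again gives the limit $\prod_l\varkappa_{q_l}$, now with

$$\varkappa_2=\frac{V_d}2\int_\Omega E\big([g(t)A_t]_K(\varepsilon^K-\varepsilon'^K)\big)^2f(t)^2dt,\qquad\varkappa_q=0\ \ (q\ne2).$$

So (4.3) converges to the $q$th moment of the law with cumulants $\varkappa_1,\varkappa_2,\dots$. This law is compound Poisson with bounded jumps in (i), and normal in (ii) and (iii). It is determined by its moments, so $S_n^K$ converges to it.

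Now let $K\to\infty$. In (i), the characteristic exponent tends to (4.1) by dominated convergence. Indeed,

$$E[1-\cos x(\varepsilon^K-\varepsilon'^K)]\le2\wedge\sigma^2x^2,\qquad\int E(1\wedge A^2|v|^{-2a})\,dv=CE|A|^\alpha.$$

In (ii) and (iii), the variances tend to their untruncated values. By (2.3), these limits have the stated forms. In view of (4.2), they are also the limits for $S_n$ ([1], Theorem 3.2).

*Case (iv).* By (1.4) and (3.1), $W_1^21_{\mathcal G_n}$ is uniformly integrable. So (4.2) holds for $S_n^K=n^{-1/2}\sum[W_i]_K\varepsilon_i^K$. Expand its moments as in (4.3), with single points in place of pairs. The last part of Lemma 4.1 gives a normal limit with variance

$$E(\varepsilon^K)^2\int E[g(t)A_t^0]_K^2\,f(t)\,dt,$$

which tends to $K_4\int g^2/f$.

To bound $K_4$, take $f\equiv g\equiv1$. Constants are fitted exactly, so $\sum W_i=n$ and $\sum W_i^2\ge n$. Hence $E(A^0)^2=\lim E[W_1^2;\mathcal G_n]\in[1,\infty)$. □

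**THEOREM 4.3.** *Let Assumption 0.1 hold and let $s>d/2$.*

*(a) Both $\mathcal R_n/v_n$ and $v_n/\mathcal R_n$ are bounded in probability.*

*(b) $\mathcal R_n=O_P(n^{-1})$ if and only if $d>4p+2$ or $\liminf\lambda n^{2m/d}>0$.*

*(c) If $d>2p+1$, then $\|\xi_{n\lambda}-\xi\|_{-s}\to0$ in probability. If $d\le2p+1$, this holds if and only if*

$$\lambda\,n^{2m/d+2/(2-\alpha)}\to\infty.$$

**PROOF.** The upper bound in (a) is Proposition 3.3. For the lower bound we may pass to subsequences. With $g\equiv1$ we always have $\sum W_i=n$, so $\mathcal R_n\ge C^{-1}n^{-1}$. This suffices when $\kappa$ is bounded below.

Otherwise we may assume that one case of Theorem 4.2 applies. Then $S=v_n^{-1/2}\int(\xi_{n\lambda}-\xi)$ has a limit law that is either nondegenerate normal or infinitely divisible with infinite Lévy measure. Such a law has no atoms ([14], Theorem 27.4). Conditional Chebyshev gives

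$$P(\mathcal R_n\le\epsilon v_n)\le2P(|S|\le C\epsilon^{1/2}),$$

which proves (a). Part (b) follows from (a) and (0.3).

If $v_n\to0$, consistency follows from (a). If $v_n$ is bounded below along a subsequence, then $\kappa\to0$ along it, and the atomless subsequential limits of $S$ rule out consistency. Finally, $v_n\to0$ always holds for $\alpha>1$. For $\alpha\le1$ it is equivalent to $\kappa n^{2/(2-\alpha)}\to\infty$. □

Examples 0.2–0.4 follow by substitution.

**REMARK 4.4.** Some lower bound on $m$ is necessary. For $d=p=1$ and $m=2$, the interpolant is the piecewise cubic Hermite interpolant. An observation then influences only the two adjacent intervals, and $\mathcal R_n=O_P(n^{-1})$. We have not treated the range $p+d/2<m\le2p+1+d/2$, where $\mu^0$ is not a bounded functional. Nor have we treated the remaining cases with $p=0$, or data that omit intermediate derivatives, as in Example 0.4 of [3] with $p\ge2$.
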